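\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\x}{\pmb{x}}
\newcommand{\y}{\pmb{y}}
\newcommand{\z}{\pmb{z}}
\newcommand{\vb}{\pmb{b}}
\newcommand{\ve}{\pmb{e}}
\newcommand{\vf}{\pmb{f}}
\newcommand{\vg}{\pmb{g}}
\newcommand{\vh}{\pmb{h}}
\newcommand{\vr}{\pmb{r}}
\newcommand{\vv}{\pmb{v}}
\newcommand{\Cm}{\pmb{C}}
\newcommand{\D}{\pmb{D}}
\newcommand{\Dt}{\widetilde{\pmb{D}}}
\newcommand{\G}{\pmb{G}}
\newcommand{\Hm}{\pmb{H}}
\newcommand{\I}{\pmb{I}}
\newcommand{\Pm}{\pmb{P}}
\newcommand{\Pj}{\pmb{\Pi}}
\newcommand{\Om}{\pmb{\Omega}}
\newcommand{\Sm}{\pmb{S}}
\newcommand{\W}{\pmb{W}}
\newcommand{\X}{\pmb{X}}
\newcommand{\Y}{\pmb{Y}}
\newcommand{\Z}{\pmb{Z}}
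\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{PhaseLift for Coded Diffraction Patterns:\\ Two Moments Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PhaseLift recovers a fixed signal in $\C^n$ from $\mathcal{O}(\log n)$ coded diffraction patterns when the mask entries are bounded, symmetric, and satisfy an exact fourth moment identity. We ask which properties of the mask distribution this rate requires.

We prove that a finite second moment is enough. Among i.i.d.\ masks of finite variance, PhaseLift attains the logarithmic rate for each fixed signal under every distribution except two explicit degenerate types, and for those some signals cannot be recovered by any method. The exponent two is sharp: we construct a nondegenerate distribution with all moments of order less than two for which PhaseLift fails with $(\log n)^{2-o(1)}$ masks. In the standard model, with bound $M$ and variance $\nu$, we also determine the optimal dependence on these parameters. In the worst case, order $(M^4/\nu^2)\,\omega\log n$ masks are necessary and sufficient for failure probability $n^{-\omega}$. The proofs replace near isotropicity by bounded valid inequalities, each extracted from a single, possibly unbounded, mask.
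\end{abstract}

\section{Introduction}

A detector in the far field reports the squared modulus of a Fourier transform, and one such image rarely determines the object. Coded diffraction supplies the missing information by repeating the experiment with known diagonal masks $\D_1,\ldots,\D_L$. The data are the coded diffraction patterns (CDP)
\begin{equation}\label{eq:cdp}
y_{k,\ell}=|\ip{\vf_k}{\D_\ell\x_0}|^2,\qquad k\in\ZZ_n,\quad 1\le\ell\le L,
\end{equation}
where $\x_0\in\C^n$ is unknown and the $\vf_k$ are the unnormalized Fourier vectors.

For random masks, the number of patterns needed by the PhaseLift relaxation~\cite{CSV} was brought from $\mathcal{O}(\log^4n)$ in the work of Cand\`es, Li, and Soltanolkotabi~\cite{CLS} to $\mathcal{O}(\log^2n)$ by Gross, Krahmer, and Kueng~\cite{GKK}. Huang and Li~\cite{HL} then reached the optimal order $\mathcal{O}(\log n)$. Stability at this rate was obtained by Cai, Jin, Wu, and Xia~\cite{CJWX}.

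These results share a narrow mask model. The entries must be bounded and symmetric, and must obey $\E|d|^4=2(\E|d|^2)^2$. This identity gives the expected measurement operator the near isotropic form on which the golfing scheme relies, and an arbitrarily small change in the mask amplitudes can destroy it. Symmetry excludes masks with entries in $\{0,1\}$, although these appear in the simulations of~\cite{CLS}. Boundedness excludes Gaussian speckle. Even inside the model, the mask count in~\cite{HL} grows like the eighth power of the bound.

More is known for independent sampling vectors. Krahmer and Liu~\cite{KL} and Krahmer and St\"oger~\cite{KS} treat general sub-Gaussian entries, under a nondegeneracy condition on the entries or a flatness condition on the signal. Krahmer and Liu also ask whether restricting the signals would allow more freedom in the choice of CDP masks. Heavy tails can be handled by small ball arguments~\cite{KM}, since rows that are too large may be discarded. For masks this device is unavailable. One bright pixel enters all $n$ measurements of its pattern, and an unbounded distribution puts bright pixels in essentially every mask. This raises a question that, to our knowledge, has not been studied:
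\begin{quote}
\textbf{\textit{Which mask distributions allow PhaseLift to succeed with $\mathcal{O}(\log n)$ patterns, and how many moments must they have?}}
\end{quote}

We show that the critical number of moments is two, and we classify the distributions of finite variance completely. The same method gives the optimal dependence on the parameters of the standard model.

The proof of recovery has two parts. First, we assemble a certificate from valid inequalities, one mask at a time. This combines Gross's golfing scheme~\cite{Gross} with the potential of the matrix multiplicative weights method~\cite{TRW,AK}. The closest precedent for this use of the potential is the approximate tomography algorithm of Fran\c{c}a, Brand\~ao, and Kueng~\cite{FBK}. Second, we extract a bounded inequality from an unbounded mask. The obvious candidate contains a self-interaction of the bright pixels whose size is governed by the fourth moment. We cancel this term exactly, in the spirit of the Onsager correction in message passing~\cite{DMM}, and what remains requires only two moments.

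\subsection{Problem Setup}

\paragraph{CDP Measurements.}
Coordinates and frequencies are indexed by $\ZZ_n$, and $\ip{\vf_k}{\z}=\vf_k^*\z=\sum_jz_je^{-2\pi\mathrm{i}jk/n}$. We write $\X_0=\x_0\x_0^*$ and use the inner product $\ip{\Z}{\W}=\tr(\Z\W)$ on Hermitian matrices.

\paragraph{Random Mask Model.}
The $nL$ diagonal entries of the masks are independent copies of a complex random variable $d$. The \emph{standard model} of~\cite{CLS,HL} requires $d$ to be symmetric, with
\begin{equation}\label{eq:standard}
\E d^2=0,\qquad \E|d|^2=\nu>0,\qquad \E|d|^4=2\nu^2,\qquad |d|\le M,
\end{equation}
where the first condition may be dropped for odd $n$. Our first theorem uses the following notion instead.

\begin{definition}\label{def:nondeg}
The distribution of $d$ is \emph{nondegenerate in dimension $n$} if
\begin{enumerate}
\item[(i)] $|d|$ is not almost surely constant, and
\item[(ii)] either $n$ is odd, or no line through the origin of $\C$ contains $d$ almost surely.
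\end{enumerate}
\end{definition}

\paragraph{PhaseLift Program.}
As in~\cite{GKK,HL}, the signal energy is known, and we normalize $\|\x_0\|_2=1$. The program is
\begin{equation}\label{eq:PL}
\begin{array}{ll}
\text{find}&\Z\succeq0\\[1mm]
\text{subject to}&\vf_k^*\D_\ell\Z\D_\ell^*\vf_k=y_{k,\ell}\ \text{ for all }k,\ell,\qquad \tr\Z=1.
\end{array}
\end{equation}

\subsection{Main Theorems}

\begin{theorem}\label{thm:main}
Let $d$ be nonconstant with $\E|d|^2<\infty$. There is a constant $C$, depending only on the distribution of $d$, with the following property. Let $n\ge2$, let $\x_0\in\C^n$ be a unit vector, and suppose that
\begin{center}
(a) $d$ is nondegenerate in dimension $n$,\qquad or\qquad (b) $\|\x_0\|_\infty^2\le1/5$.
\end{center}
If $\omega\ge1$ and $L\ge C\omega\log n$, then $\X_0$ is the only feasible point of~\eqref{eq:PL} with probability at least $1-n^{-\omega}$.

Conversely, if $d$ is degenerate in dimension $n$, there are two orthogonal unit signals whose measurements agree almost surely for every $L$.
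\end{theorem}

No moment of lower order can replace the second.

\begin{theorem}\label{thm:heavy}
There is a rotation invariant distribution, nondegenerate in every dimension, with $|d|\ge1$ and $\E|d|^\alpha<\infty$ for all $\alpha<2$, for which the following holds. There are dimensions $n_i\to\infty$ and unit signals $\x_0\in\C^{n_i}$ such that, with
\[
L=\big\lfloor(\log n_i)^{2-1/i}\big\rfloor
\]
masks, the program~\eqref{eq:PL} has a positive definite feasible point with probability tending to one.
\end{theorem}

The last theorem concerns the standard model, in which necessarily $M^2\ge2\nu$.

\begin{theorem}\label{thm:M}
There is an absolute constant $C$ such that, in the standard model, the recovery guarantee of Theorem~\ref{thm:main} holds for every unit $\x_0$ whenever
\[
L\ge C\,\frac{M^4}{\nu^2}\,\omega\log n.
\]
Conversely, for all $M^2\ge2\nu>0$ the standard model contains a distribution under which two fixed coordinate signals have equal measurements with probability greater than $n^{-\omega}$ whenever $L<\frac{M^4}{8\nu^2}\omega\log n$.
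\end{theorem}

Some comments place these statements in context.

\begin{enumerate}
\item \textbf{Previous Results:}
The guarantee in~\cite{HL} is confined to the standard model and requires $L\gtrsim\frac{M^8}{\nu^4}\big[1+\log^2\frac{M^4}{\nu^2}\big]\omega\log n$. Theorem~\ref{thm:main} removes symmetry, boundedness, and the moment identities. Theorem~\ref{thm:M} is optimal jointly in $M$, $\nu$, $n$, and $\omega$.

\item \textbf{Examples:}
Case (a) covers complex Gaussian masks in every dimension. In odd dimensions it covers $\{0,1\}$ masks and Student masks with more than two degrees of freedom. Case (b) covers $\{0,1\}$ masks, sign masks, and pure phase masks without a parity restriction. It gives an affirmative answer, for fixed signals and exact data, to the question in~\cite{KL}.

\item \textbf{Optimal Order:}
Whatever the distribution, PhaseLift needs $\Omega(\log n)$ masks to recover a coordinate signal with probability $1-1/n$; see Proposition~\ref{prop:log}.

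\item \textbf{Parameter Dependence:}
By Theorem~\ref{thm:M}, the constant in Theorem~\ref{thm:main} cannot be bounded in terms of the moments of order at most four alone.

\item \textbf{Scope:}
The signal is fixed before the masks are drawn, as in~\cite{CLS,GKK,HL}. Theorem~\ref{thm:heavy} shows that the moment exponent is sharp. It does not say that every distribution of infinite variance fails.
\end{enumerate}

\section{Proofs}

Write $\x=\x_0$ and $\Pm=\I-\X_0$. The symbols $\|\cdot\|_F$, $\|\cdot\|_\op$, and $\|\cdot\|_*$ denote the Frobenius, operator, and trace norms, and $\lesssim$ hides absolute constants.

Let $\chi_j(k)=e^{-2\pi\mathrm{i}jk/n}$ and $\widehat{\z}=\sum_jz_j\chi_j$. For a function $g$ on $\ZZ_n$, put
\[
\av g=\frac1n\sum_kg(k),\qquad g[j]=\av(g\overline{\chi_j}),\qquad \|g\|_{L^2}^2=\av|g|^2=\sum_j|g[j]|^2.
\]
A real function $\lambda$ is the symbol of the circulant matrix $\Cm_\lambda=\frac1n\sum_k\lambda(k)\vf_k\vf_k^*$. This matrix has entries $\lambda[i-j]$ and eigenvalues $\lambda(k)$, and $(\Cm_\lambda\z)_j=(\lambda\widehat{\z})[j]$. For a Hermitian $\Hm$ and a mask $\D$, set
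\[
q_{\D}(k)=\vf_k^*\D\Hm\D^*\vf_k=\sum_{i,j}d_i\overline{d_j}H_{ij}\chi_{i-j}(k),
\qquad\text{so that}\qquad
\ip{\D^*\Cm_\lambda\D}{\Hm}=\av(\lambda q_{\D}).
\]

The directions to be excluded form the set
\[
\cK=\{\Hm=\Hm^*:\ \tr\Hm=0,\ \Pm\Hm\Pm\succeq0,\ \|\Hm\|_F=1\}.
\]
Every traceless Hermitian matrix can be written as
\begin{equation}\label{eq:dec}
\Hm=\W-(\tr\W)\X_0+\x\vh^*+\vh\x^*,\qquad \W=\Pm\Hm\Pm,\quad \vh=\Pm\Hm\x.
\end{equation}
For $\Hm\in\cK$ we have $1=\|\W\|_F^2+(\tr\W)^2+2\|\vh\|_2^2$ and $\|\W\|_F\le\tr\W$. Hence
\begin{equation}\label{eq:K}
\tr\W\le1,\qquad \|\Hm\|_*\le2\tr\W+2\|\vh\|_2\le3,\qquad \|\Hm\x\|_2^2\ge\tfrac12.
\end{equation}

\subsection{Preliminaries}

\subsubsection{A First Moment Bound}

The following estimate takes the place of near isotropicity. It is the only point at which hypotheses (a) and (b) are used.

\begin{lemma}\label{lm:first}
Under the hypotheses of Theorem~\ref{thm:main}, there is $c_0>0$, depending only on the distribution, such that $\E\av|q_{\D}|\ge c_0$ for all $\Hm\in\cK$.
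\end{lemma}

\begin{proof}
Let $d_j',d_j''$ be independent copies of $d$, and put $m_j=(d_j'+d_j'')/2$ and $\delta_j=(d_j'-d_j'')/2$. We may take $d_j=m_j+\epsilon_j\delta_j$ with independent random signs $\epsilon_j$. Then $q_{\D}(k)$ is a real polynomial of degree two in the signs. The coefficients of $\epsilon_i$ and of $\epsilon_i\epsilon_j$, $i\ne j$, are
\[
Q_i=2\re\Big(\delta_i\sum_j\overline{m_j}H_{ij}\chi_{i-j}\Big),\qquad
Q_{ij}=2\re\big(\delta_i\overline{\delta_j}H_{ij}\chi_{i-j}\big).
\]
Bonami's lemma~\cite[Section~9.1]{OD} gives $\E f^4\le81(\E f^2)^2$ for such polynomials, so $\E|f|\ge\frac19(\E f^2)^{1/2}$ by H\"older's inequality. Therefore
\begin{equation}\label{eq:Theta}
9\,\E\av|q_{\D}|\ge\Theta:=\E\av\Big(\sum_iQ_i^2+\sum_{i<j}Q_{ij}^2\Big)^{1/2}.
\end{equation}
Split $\Hm=\Hm_0+\Hm_1+\Hm_2$ into its diagonal, its entries with $i-j=n/2$ (none if $n$ is odd), and the rest. We repeatedly use Jensen's inequality in the form $\E(\sum|\xi_i|^2)^{1/2}\ge(\sum(\E|\xi_i|)^2)^{1/2}$, and likewise for $\av$.

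If $2(i-j)\ne0$ in $\ZZ_n$, then $Q_{ij}^2$ has average $2|\delta_i\delta_jH_{ij}|^2$ and never exceeds twice this value. The square root of the sum over these pairs thus has average at least $(\sum|\delta_i\delta_jH_{ij}|^2)^{1/2}$. This gives
\begin{equation}\label{eq:H2}
\Theta\gtrsim(\E|\delta_0|)^2\|\Hm_2\|_F.
\end{equation}
In case (b), the matrix $\Hm_0+\Hm_1$ is block diagonal with blocks of size at most two, so $\|(\Hm_0+\Hm_1)\x\|_2^2\le2/5$. By~\eqref{eq:K}, $\|\Hm_2\|_F\ge\sqrt{1/2}-\sqrt{2/5}>0$, and~\eqref{eq:H2} finishes the proof.

In case (a), the bound $\av|Q_i|\ge|Q_i[0]|=\frac12\big||d_i'|^2-|d_i''|^2\big|\,|H_{ii}|$ and condition (i) give $\Theta\ge c\|\Hm_0\|_F$. If $n$ is even, let $i'=i+n/2$. Then
\[
\av|Q_i|\ge|Q_i[n/2]|=2|\re(\delta_i\overline{m_{i'}}H_{ii'})|,\qquad |Q_{ii'}|=2|\re(\delta_i\overline{\delta_{i'}}H_{ii'})|.
\]
Hence $\Theta\gtrsim(\sum_i\mathcal{N}(H_{ii'})^2)^{1/2}$, where $\mathcal{N}(\zeta)=\E|\re(\zeta\delta_0\overline{m_1})|+\E|\re(\zeta\delta_0\overline{\delta_1})|$ is a seminorm on the real vector space $\C$. If $\mathcal{N}(\zeta)=0$ with $\zeta\ne0$, then $\re(\zeta\delta_0\overline{d_1'})=0$ almost surely. Conditioning on a nonzero value of $\delta_0$ places $d_1'$ on a line through the origin, contrary to (ii). So $\mathcal{N}$ is a norm and $\Theta\ge c\|\Hm_1\|_F$. The three bounds together prove the lemma.
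\end{proof}

\subsubsection{Anticoncentration of Masked Fourier Forms}

\begin{lemma}\label{lm:anti}
Let $d$ be nonconstant with finite variance, and let $\beta>0$. There are an integer $N$ and $c_1>0$, depending only on $\beta$ and the distribution, such that
\[
\Prob\big(\av|\widehat{\D\x}|\ge c_1\rho\big)\ge1-\beta,
\]
where $\rho$ is the Euclidean norm of $\x$ after its $N$ largest coordinates are deleted ($\rho=0$ if $n\le N$).
\end{lemma}

\begin{proof}
Assume $\rho>0$. Rank the coordinates by decreasing modulus and group them by rank modulo $N$. This splits $\x$ into $N$ disjointly supported vectors $\x^{(g)}$, each of norm at least $\rho/\sqrt N$.

Fix $k$, let $\D'$ be an independent mask, and put $\xi_g=\frac12\vf_k^*(\D-\D')\x^{(g)}$. Symmetry and the inequalities of Khintchine and Jensen give $\E|\xi_g|\gtrsim\E|d-d'|\,\|\x^{(g)}\|_2$. Also $\E|\xi_g|^2\le\E|d|^2\|\x^{(g)}\|_2^2$. By the Paley--Zygmund inequality, the independent events $|\xi_g|\ge c\rho/\sqrt N$ each have probability at least $c$, for some $c>0$ depending only on the distribution.

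Exchanging $\D$ and $\D'$ on randomly chosen groups shows that $\widehat{\D\x}(k)$ is distributed as $\frac12\vf_k^*(\D+\D')\x+\sum_g\epsilon_g\xi_g$. The Littlewood--Offord inequality of Erd\H{o}s~\cite{Erdos} states that a randomly signed sum of $m$ complex numbers of modulus at least $r$ lies in a given disc of radius $r$ with probability $\lesssim m^{-1/2}$. Thus
\[
\Prob\big(|\widehat{\D\x}(k)|<c\rho/\sqrt N\big)\lesssim e^{-cN/8}+(cN)^{-1/2}.
\]
Choose $N$ so that this probability is at most $\beta/2$. By Markov's inequality, with probability at least $1-\beta$ at most half of the frequencies are exceptional. Take $c_1=c/(2\sqrt N)$.
\end{proof}

\subsubsection{A Mixed Moment Inequality}

\begin{lemma}\label{lm:mixed}
Let $(v_j,\zeta_j)$ be independent pairs of centered complex random variables with $|v_j|\le2$ and $\sigma^2:=\sum\E|v_j|^2\le1$. Put $w=\sum v_j$. Then, for every $b\in\C$,
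\[
\E\Big[(|w|^2+|w|^4)\Big|b+\sum\zeta_j\Big|^2\Big]\lesssim\sigma^2|b|^2+\sum\E|\zeta_j|^2.
\]
\end{lemma}

\begin{proof}
Expansion gives $\E(|w|^2+|w|^4)\lesssim\sigma^2$, so we may assume $b=0$. Bound $|w|^2+|w|^4$ by a constant times the sum of $e^{\re(\iota w)}$ over $\iota\in\{\pm1,\pm\mathrm{i}\}$. For each $\iota$ we have $\E e^{\re(\iota w)}\lesssim1$, and the pairs remain independent under the probability measure with density proportional to $e^{\re(\iota w)}$. Since $\E e^{\re(\iota v_j)}\ge1$, under that measure $\zeta_j$ has variance at most $e^2\E|\zeta_j|^2$. Its mean has modulus at most $|\E\zeta_j(e^{\re(\iota v_j)}-1)|\le e^2\E|\zeta_jv_j|$. Finally, $(\sum\E|\zeta_jv_j|)^2\le\sum\E|\zeta_j|^2$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Golfing with Cuts}

\begin{definition}
A Hermitian matrix $\Sm$ is a \emph{cut} for a mask $\D$ if $\ip{\Sm}{\Z-\X_0}\le0$ for every $\Z\succeq0$ of trace one that has the same pattern under $\D$ as $\X_0$.

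Let $K,\Gamma\ge1$. The \emph{$(K,\Gamma)$ condition} holds at $\x$ if for each $\Hm\in\cK$ there is a cut $\Sm$ for the random mask $\D$, depending measurably on $\Hm$, $\D$, and auxiliary randomness, such that
\begin{equation}\label{eq:cut}
\E\ip{\Sm}{\Hm}\ge1,\qquad \|\E\Sm\|_\op\le\Gamma,\qquad \|\Sm\|_\op\le K,\qquad \|\E\Sm^2\|_\op\le K.
\end{equation}
\end{definition}

Every matrix $\D^*\Cm_\lambda\D$ is a cut. A cut remains a cut if we add a multiple of $\I$, or subtract a positive semidefinite matrix that annihilates $\x$.

\begin{proposition}\label{prop:golf}
Suppose that the $(K,\Gamma)$ condition holds at $\x$. If $\omega\ge1$ and $L\ge C(\Gamma)K\omega\log n$, then $\X_0$ is the only feasible point of~\eqref{eq:PL} with probability at least $1-n^{-\omega}$.
\end{proposition}

\begin{proof}
\textbf{Step 1. Normalization.}
Replacing $\Sm$ by $\Sm-(\x^*\Sm\x)\I$ and $(K,\Gamma)$ by $(4K,2\Gamma)$, we may assume $\x^*\Sm\x=0$. Set
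\[
A=7\Gamma+9,\qquad T=\log(8n^{1+\omega})\le5\omega\log n.
\]
We build matrices $\Y$ by starting at zero and adding terms $\eta\Sm$ with $0\le\eta\le1/K$, each from a fresh mask. One-step expectations are conditional on the past. Let $\Y_\perp$ be the compression of $\Y$ to $\x^\perp$. If $\Z$ is feasible and $\Z-\X_0$ is decomposed as in~\eqref{eq:dec}, then $\W\succeq0$ and
\begin{equation}\label{eq:valid}
\lambda_{\min}(\Y_\perp)\tr\W+2\re\ip{\Y\x}{\vh}\le\ip{\Y}{\Z-\X_0}\le0.
\end{equation}
Let $\W_{\Y}=e^{-\Y_\perp}/\tr e^{-\Y_\perp}$, extended by zero on $\x$. The Golden--Thompson inequality, the bound $e^t\le1+t+t^2$ for $|t|\le1$, and $(\Pm\Sm\Pm)^2\preceq\Pm\Sm^2\Pm$ give
\begin{equation}\label{eq:GT}
\tr e^{-(\Y+\eta\Sm)_\perp}\le\big(1-\eta\ip{\Sm}{\W_{\Y}}+\eta^2\ip{\Sm^2}{\W_{\Y}}\big)\tr e^{-\Y_\perp}.
\end{equation}

\textbf{Step 2. The Normal Component.}
Consider the potential
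\[
\Phi(\Y)=\log\tr e^{-\Y_\perp}+2A\sqrt{1+\|\Y\x\|_2^2}.
\]
Given $\Y$, put $\vg=\Y\x/\sqrt{1+\|\Y\x\|_2^2}$ and $\G=\W_{\Y}-\X_0-A(\x\vg^*+\vg\x^*)$. Since $\vg\perp\x$, we have $\|\G\|_F\ge1$ and $\G/\|\G\|_F\in\cK$. Add $\eta\Sm$, where $\Sm$ is the cut for this direction and $\eta=1/(100A^2K)$.

The Hessian of $\vb\mapsto\sqrt{1+\|\vb\|_2^2}$ is at most the identity. Together with~\eqref{eq:GT}, this bounds the increment of $\Phi$ by
\[
\zeta=-\eta\ip{\Sm}{\G}+A\eta^2Q,\qquad Q=\ip{\Sm^2}{\W_{\Y}+\X_0}.
\]
Here $Q\le2K^2$, $\E Q\le2K$, and $|\ip{\Sm}{\G}|\le3A\sqrt Q$. Hence $|\zeta|\le4A\eta\sqrt Q\le1$, and
\[
\E e^\zeta\le1+\E\zeta+\E\zeta^2\le1-\eta+34A^2\eta^2K\le1-\eta/2.
\]
Initially $e^\Phi\le e^{T+2A}$. After $\lceil400A^2K(T+A)\rceil$ masks we therefore have $\E e^\Phi\le e^{-T}$. With probability at least $1-e^{-T}$ the final matrix $\Y^\circ$ has negative potential, which implies
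\begin{equation}\label{eq:normal}
\lambda_{\min}(\Y^\circ_\perp)>2A\|\Y^\circ\x\|_2.
\end{equation}

\textbf{Step 3. The Tangent Component.}
Fix a unit vector $\vv\perp\x$. We claim that $\lceil120KT\rceil$ further masks yield, with probability at least $1-2e^{-T}$, a nonnegative combination $\Y^{\vv}$ of cuts such that
\begin{equation}\label{eq:tangent}
\|\Y^{\vv}\x-\vv\|_2\le e^{-T},\qquad \lambda_{\min}(\Y^{\vv}_\perp)\ge-A.
\end{equation}
Start again from $\Y=0$, and track the residual $\vr=T\vv-\Y\x$ and its norm $r$. If $r=0$, stop. Otherwise put $\vg=\vr/r$, take the cut for $(\x\vg^*+\vg\x^*)/\sqrt2\in\cK$, and use $\eta=r/(20K(1+r))$. The new norm satisfies
\[
r'\le r-\eta\re\ip{\vg}{\Sm\x}+\eta^2\|\Sm\x\|_2^2/(2r).
\]
By concavity of $r+\log r$, we get $r'e^{r'}\le re^re^\zeta$ with
\[
\zeta=-\frac{\re\ip{\vg}{\Sm\x}}{20K}+\frac{\|\Sm\x\|_2^2}{800K^2},\qquad |\zeta|\le\frac{\|\Sm\x\|_2}{19K}.
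\]
Since $\E\re\ip{\vg}{\Sm\x}\ge1/\sqrt2$ and $\E\|\Sm\x\|_2^2\le K$, it follows that $\E e^\zeta\le1-1/(40K)$. At the end $\E r\le Te^Te^{-3T}$, so $r\le Te^{-T}$ except with probability $e^{-T}$.

By~\eqref{eq:GT}, each step multiplies $\E\tr e^{-\Y_\perp}$ by at most $1+(\Gamma+1)/(20K)$. So at the end $\tr e^{-\Y_\perp}\le ne^{7(\Gamma+1)T}e^T\le e^{AT}$, except with probability $e^{-T}$. The matrix $\Y^{\vv}=\Y/T$ satisfies~\eqref{eq:tangent}.

\textbf{Step 4. Uniqueness.}
Condition on Step 2. Run Step 3, always on the same second batch of masks, for both signs of each vector in a real orthonormal basis of $\x^\perp$. If $\Y^\circ\x\ne0$, run it also for $-\Y^\circ\x/\|\Y^\circ\x\|_2$. There are at most $4n-3$ runs, so the total failure probability is at most $8ne^{-T}=n^{-\omega}$.

Let $\Z$ be feasible. For each of these vectors, \eqref{eq:valid} and~\eqref{eq:tangent} give
\[
2\re\ip{\vv}{\vh}\le A\tr\W+2e^{-T}\|\vh\|_2.
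\]
Since $\sqrt{2n}\,e^{-T}\le1/2$, the basis vectors yield $\|\vh\|_2\le\sqrt{2n}\,A\tr\W$. The last vector then yields $2\re\ip{\Y^\circ\x}{\vh}\ge-2A\|\Y^\circ\x\|_2\tr\W$. Applying~\eqref{eq:valid} to $\Y^\circ$ and using~\eqref{eq:normal}, we find $\tr\W=0$. A positive semidefinite matrix of trace one with $\Pm\Z\Pm=0$ equals $\X_0$.
\end{proof}

\subsection{Bounded Cuts from Unbounded Masks}

If the symbol $\lambda$ is positive, the large part of $\D^*\Cm_\lambda\D$ on $\x^\perp$ has a favorable sign and can be discarded. The vector $\D^*\Cm_\lambda\D\x$ must be kept. Its $i$th entry contains the term $\lambda[0]|d_i|^2x_i$, and positivity prevents $\lambda[0]$ from vanishing. The next proof removes this term on the large entries of the mask while keeping the symbol positive.

\begin{proposition}\label{prop:cut}
Under the hypotheses of Theorem~\ref{thm:main}, the $(K,\Gamma)$ condition holds at $\x$ with constants depending only on the distribution.
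\end{proposition}

\begin{proof}
Normalize $\E|d|^2=1$ and fix $\Hm\in\cK$. It suffices to construct, on an event of probability bounded below, a cut with $\ip{\Sm}{\Hm}$ bounded below by a positive constant and $\|\Sm\|_\op$ bounded above. Setting $\Sm=0$ off that event and rescaling then gives~\eqref{eq:cut}.

\textbf{Step 1. Parameter Selection.}
Let $\Xi(\D)=\av(2q_{\D}+|q_{\D}|)$. Since $\E\av q_{\D}=\tr\Hm=0$, Lemma~\ref{lm:first} gives $\E\Xi(\D)\ge c_0$. Moreover $|\Xi(\D)|\le3\sum_j|\Hm|_{jj}|d_j|^2$, where $|\Hm|=(\Hm^2)^{1/2}$ has trace at most $3$. The variables $\Xi(\D)$ are therefore uniformly integrable over all $n$ and $\Hm$. Consequently there is $p_0>0$, depending only on the distribution, with
\begin{equation}\label{eq:p0}
\Prob\big(\Xi(\D)\ge c_0/2\big)\ge p_0.
\end{equation}
Take $N,c_1,\rho$ from Lemma~\ref{lm:anti} with $\beta=p_0/4$, and let $I_0$ be the set of deleted coordinates. Put
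\[
\theta=\min\{1/2,\sqrt{c_0p_0}/8\},\qquad \kappa=c_1\theta/4,\qquad a=\kappa\rho.
\]
The last parameter is a large level $R$. Both
\[
p_R=\Prob(|d|>R)\qquad\text{and}\qquad \gamma^2=\E\big[|d|^2\ind_{|d|>R}\big]
\]
tend to zero as $R\to\infty$. We write $o_P(1)$ for a variable that tends to zero in probability as $R\to\infty$, uniformly in $n$, $\x$, and $\Hm$.

\textbf{Step 2. A Bounded Copy of the Mask.}
Let $J=\{j:|d_j|>R\}$, and let $\Pj$ be the coordinate projection onto $J$. Obtain $\Dt$ from $\D$ by redrawing the entries in $J$ independently from the distribution of $d$ conditioned on $|d|\le R$. Then $\Dt$ is independent of the family $(d_j\ind_{j\in J})_j$. Write $\E'$ for expectation given $\Dt$. Under $\E'$ the $d_j$ are independent, and
\begin{equation}\label{eq:copy}
\E|\widetilde d_j|^2\le1,\qquad \E'|d_j-\widetilde d_j|^2\le4\gamma^2.
\end{equation}
Define
\[
\lambda_0=2+\operatorname{sgn}q_{\Dt},\qquad m_0=\av\lambda_0\in[1,3],\qquad \Cm_0=\Cm_{\lambda_0},\qquad \widetilde{\Y}=\Dt^*\Cm_0\Dt.
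\]
Then $\ip{\widetilde{\Y}}{\Hm}=\Xi(\Dt)$. Applying~\eqref{eq:copy} and the Cauchy--Schwarz inequality to each eigenvector of $\Hm$ gives $\E\av|q_{\D}-q_{\Dt}|\lesssim\gamma$. Hence
\begin{equation}\label{eq:Xi}
\ip{\widetilde{\Y}}{\Hm}=\Xi(\D)+o_P(1).
\end{equation}

\textbf{Step 3. The Corrected Symbol.}
Put $\z=\D\x$ and $u=\widehat{\z}$. We define a vector $\vv$ as follows. If $\rho=0$ or $j\in I_0$, let $v_j=0$. Otherwise, when $j\in J$, let $v_j=-t_jz_j$, where $t_j$ is the positive root of
\[
at+|z_j|^2t^2=m_0.
\]
When $j\notin J$, let $v_j$ take the value, determined by $\Dt$, that makes $\E'v_j=0$. In all cases,
\begin{equation}\label{eq:root}
m_0z_j+av_j-|v_j|^2z_j=0\qquad\text{for }j\in J\setminus I_0.
\end{equation}
For $j\in J$ and $\rho>0$ we have $|v_j|\le\min\{\sqrt3,3|z_j|/a\}$. Once $p_R\le1/2$, it follows that
\begin{equation}\label{eq:v}
|v_j|\le2\ \text{ for all }j,\qquad \sum_j\E'|v_j|^2\le18\gamma^2/\kappa^2.
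\end{equation}
We take $R$ so large that the last bound is at most one.

Let $w=\widehat{\vv}$, and let $\phi$ be the phase of the Fourier transform of $\Dt\x$, with $\phi=1$ where that transform vanishes. Let $\cE$ be the event that
\[
J\cap I_0=\emptyset,\quad \av|u|\ge c_1\rho,\quad \|(\D-\Dt)\x\|_2\le\frac{c_1\rho}4,\quad |\av(\overline wu)|\le a,\quad \|\vv\|_2\le\frac\theta4.
\]
Note that $\av(\overline wu)=\sum_{j\notin I_0}\overline{v_j}z_j$ and $\E\sum_{j\notin I_0}|z_j|^2=\rho^2$. Thus Lemma~\ref{lm:anti}, \eqref{eq:copy}, \eqref{eq:v}, and Markov's inequality give $\Prob(\cE)\ge1-p_0/4-o(1)$.

On $\cE$ we have $|\av(\overline\phi u)|\ge\av|u|-2\|(\D-\Dt)\x\|_2\ge c_1\rho/2$. We can therefore choose $\alpha\in\C$ with $|\alpha|\le\theta$ so that
\begin{equation}\label{eq:tune}
V=\alpha\phi+w\qquad\text{satisfies}\qquad \av(\overline Vu)=a.
\end{equation}
Take $\alpha=0$ if $\rho=0$, and also off $\cE$. The corrected symbol and its matrix are
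\[
\lambda=\lambda_0+|V|^2-\av|V|^2,\qquad \Y=\D^*\Cm_\lambda\D.
\]
On $\cE$ we have $\av|V|^2\le2\theta^2$, and so
\begin{equation}\label{eq:positive}
\Cm_\lambda\succeq\Cm_0-2\theta^2\I\succeq\tfrac12\I.
\end{equation}
Because $|\phi|=1$, we also have $|\lambda-\lambda_0|\le|w|+|w|^2+\|\vv\|_2+\|\vv\|_2^2$. Apply Lemma~\ref{lm:mixed} under $\E'$ at each frequency, with $b=\E'u(k)$. In view of~\eqref{eq:copy} and~\eqref{eq:v}, this gives
\begin{equation}\label{eq:close}
\|(\Cm_\lambda-\Cm_0)\D\x\|_2=\|(\lambda-\lambda_0)u\|_{L^2}=o_P(1).
\end{equation}

\textbf{Step 4. Cancellation on the Large Entries.}
We show that
\begin{equation}\label{eq:cancel}
\ind_{\cE}\|\Pj\Y\x\|_2=\ind_{\cE}\Big(\sum_{i\in J}|d_i|^2|(\lambda u)[i]|^2\Big)^{1/2}=o_P(1).
\end{equation}
Leave out coordinate $i$ by setting $u_i=u-z_i\chi_i$, $w_i=w-v_i\chi_i$, and $V_i=\alpha\phi+w_i$. Then $u_i[i]=0$ and $V_i[i]=\alpha\phi[i]=:b_i$. Direct expansion gives
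\begin{align*}
(|V|^2u)[i]&=(|V_i|^2u_i)[i]+\overline{v_i}(V_iu_i)[2i]+v_i\av(\overline{V_i}u_i)+z_i\av|V_i|^2\\
&\qquad+v_iz_i\overline{b_i}+\overline{v_i}z_ib_i+|v_i|^2z_i,\\
\av(\overline Vu)&=\av(\overline{V_i}u_i)+z_i\overline{b_i}+\overline{v_i}z_i,\\
\av|V|^2&=\av|V_i|^2+v_i\overline{b_i}+\overline{v_i}b_i+|v_i|^2.
\end{align*}
Also $(\lambda_0u)[i]=(\lambda_0u_i)[i]+m_0z_i$. On $\cE$, these identities and~\eqref{eq:tune} yield
\begin{equation}\label{eq:expand}
\begin{aligned}
(\lambda u)[i]={}&\big(m_0z_i+av_i-|v_i|^2z_i\big)\\
&+(\lambda_0u_i)[i]+(|V_i|^2u_i)[i]+\overline{v_i}(V_iu_i)[2i]-v_iz_i\overline{b_i}.
\end{aligned}
\end{equation}
For $i\in J$ the first line vanishes by~\eqref{eq:root}.

To estimate the second line, consider a function $G=bFu$, where $b$ depends only on $\Dt$, $|b|\le3$, and $F$ is one of $1,w,\overline w,|w|^2$. Let $G_i$ be the same expression in $w_i$ and $u_i$. Pointwise,
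\[
|G-G_i|\lesssim(1+|w_i|^2)(|v_i||u_i|+|z_i|).
\]
Under $\E'$ the pair $(v_i,z_i)$ is independent of $(w_i,u_i)$. Lemma~\ref{lm:mixed} therefore gives
\[
\E'\|G\|_{L^2}^2\lesssim\E'\|\z\|_2^2,\qquad
\E'\|G-G_i\|_{L^2}^2\lesssim\E'|v_i|^2\,\E'\|\z\|_2^2+\E'|z_i|^2.
\]
We have $|G_i[j]|\le|G[j]|+\|G-G_i\|_{L^2}$, and the map $i\mapsto2i$ is at most two to one. By Parseval's identity and $\E\|\z\|_2^2=1$,
\begin{equation}\label{eq:loo}
\sum_i\E\big(|G_i[i]|^2+|G_i[2i]|^2\big)\lesssim1.
\end{equation}
The variable $d_i\ind_{i\in J}$ is independent of $G_i$ and of $\phi$. Using~\eqref{eq:loo} and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\E\sum_{i\in J}|d_i|^2|G_i[i]|^2&\lesssim\gamma^2,\\
\E\sum_{i\in J}|d_i||v_i||G_i[2i]|&\le\frac{3\gamma^2}{a}\sum_{i\notin I_0}|x_i|\,\E|G_i[2i]|\lesssim\frac{\gamma^2}{\kappa},\\
\E\sum_{i\in J}|d_i||v_iz_ib_i|&\le\gamma^2\,\E\sum_i|x_i||\phi[i]|\le\gamma^2.
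\end{align*}
If $\rho=0$, the second sum is zero. After expansion in $\alpha$, the functions $\lambda_0u_i$, $|V_i|^2u_i$, and $V_iu_i$ are combinations of at most four functions $G_i$, with coefficients of modulus at most one. Since the $\ell_1$ norm dominates the $\ell_2$ norm, the three estimates prove~\eqref{eq:cancel}.

\textbf{Step 5. A Bounded Minorant.}
Work on $\cE$, and put $\D_-=(\I-\Pj)\D=(\I-\Pj)\Dt$. For any $\y$, split $\D\y=\y_0+\y_1$ with $\y_0=\D_-\y$. By~\eqref{eq:positive},
\begin{align*}
\y^*\Y\y&\ge\y_0^*(\Cm_0-2\theta^2\I)\y_0+2\re\ip{\y_1}{\Pj\Cm_0\y_0}+\tfrac12\|\y_1\|_2^2\\
&\ge\y_0^*(\Cm_0-2\theta^2\I)\y_0-2\|\Pj\Cm_0\y_0\|_2^2.
\end{align*}
Thus $\Y\succeq\Y_-:=\D_-^*(\Cm_0-2\theta^2\I-2\Cm_0\Pj\Cm_0)\D_-$, and
\[
\Sm=\Y-\Pm(\Y-\Y_-)\Pm
\]
is a cut. Its norm satisfies
\begin{equation}\label{eq:Snorm}
\|\Sm\|_\op\le\|\Y_-\|_\op+2\|\Y\x\|_2\le18R^2+2R\|\Cm_\lambda\D\x\|_2+2\|\Pj\Y\x\|_2.
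\end{equation}

\textbf{Step 6. Verification.}
By~\eqref{eq:dec}, $\Hm=\W+\x\vg^*+\vg\x^*$ for a fixed $\vg$ with $\|\vg\|_2\le1$. Hence
\[
\ip{\Sm}{\Hm}=\ip{\Y_-}{\W}+2\re\ip{\D\vg}{\Cm_\lambda\D\x}.
\]
By~\eqref{eq:copy} and~\eqref{eq:close}, the second term is $\ip{\widetilde{\Y}}{\Hm-\W}+o_P(1)$. For a fixed unit vector $\y$, independence of $J$ and $\Dt$ gives $\E\|\Pj\Dt\y\|_2^2\le p_R$ and $\E\|\Pj\Cm_0\Dt\y\|_2^2\le9p_R$. Applying this to the eigenvectors of $\W$ shows that
\[
\ip{\Y_-}{\W}=\ip{\widetilde{\Y}}{\W}-2\theta^2\ip{\D_-^*\D_-}{\W}+o_P(1).
\]
The subtracted term has mean at most $2\theta^2$, so it exceeds $c_0/8$ with probability at most $p_0/4$. By~\eqref{eq:p0} and~\eqref{eq:Xi}, with probability at least $p_0/2-o(1)$ the event $\cE$ holds and $\ip{\Sm}{\Hm}\ge c_0/4$.

Now fix $R$ so large that, with probability at least $p_0/3$, this happens and the quantities in~\eqref{eq:close} and~\eqref{eq:cancel} are at most one. Outside a further event of probability $p_0/12$ we have $\|\D\x\|_2^2\le12/p_0$. Then~\eqref{eq:Snorm} bounds $\|\Sm\|_\op$ by a constant depending only on the distribution, as required.
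\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Recovery follows from Propositions~\ref{prop:golf} and~\ref{prop:cut}. For the converse, if $|d|$ is constant, then the coordinate signals $\ve_0$ and $\ve_1$ have the same patterns. If $n$ is even and $d$ lies on a line through the origin, then the orthogonal signals $(\ve_0\pm\mathrm{i}\ve_{n/2})/\sqrt2$ both have the constant pattern $(|d_0|^2+|d_{n/2}|^2)/2$.\qed

\subsection{Proof of Theorem~\ref{thm:M}}

Normalize $\nu=1$, fix $\Hm\in\cK$, and write $q=q_{\D}$. In the standard model, the near isotropicity identity (\cite[Lemma~3.1]{CLS}, \cite[Proposition~1]{HL}) gives $\E\av q^2=\|\Hm\|_F^2+(\tr\Hm)^2=1$.

The diagonal part of $q(k)$ is $\sum_iH_{ii}(|d_i|^2-1)$. Since $\E(|d|^2-1)^2=1$ and $\E(|d|^2-1)^4\le M^4$, its fourth moment is at most $3+M^4$. In the off-diagonal part we may multiply the $d_i$ by independent signs. The inequalities of Bonami and Minkowski then bound its fourth moment by
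\[
81\,\E\Big(4\sum_{i<j}|H_{ij}d_id_j|^2\Big)^2\le81\cdot16.
\]
Thus $\E q(k)^4\lesssim M^4$. The same symmetrization gives $\E|\vf_k^*\D\y|^4\le6$ for every unit $\y$.

Let $\lambda$ be $q$ clipped to $[-\tau M^2,\tau M^2]$, and put $\Sm=2\D^*\Cm_\lambda\D$. For a large absolute constant $\tau$,
\[
\E\ip{\Sm}{\Hm}=2\,\E\av(\lambda q)\ge2-\frac{2\,\E\av q^4}{\tau^2M^4}\ge1,\qquad \|\Sm\|_\op\le2\tau M^4.
\]
For unit $\y$, the Cauchy--Schwarz inequality gives
\[
|\y^*(\E\Sm)\y|\le2\,\E\av\big(|q||\widehat{\D\y}|^2\big)\le2\sqrt6,\qquad
\E\|\Sm\y\|_2^2\le4M^2\,\E\av\big(q^2|\widehat{\D\y}|^2\big)\lesssim M^4.
\]
So~\eqref{eq:cut} holds with $\Gamma=5$ and $K\lesssim M^4$. Proposition~\ref{prop:golf} gives the upper bound.

For the lower bound, put $b=M^2-1\ge1$ and $p=1/(1+b^2)\le\min\{1/2,2/M^4\}$. Let $|d|^2=1+b$ with probability $p$, and $|d|^2=1-1/b$ otherwise. Give $d$ an independent phase, uniform on $\{\pm1,\pm\mathrm{i}\}$. Then~\eqref{eq:standard} holds. With probability $(1-p)^{2L}\ge e^{-8L/M^4}$, coordinates $0$ and $1$ receive the smaller amplitude in every mask. On that event $\ve_0$ and $\ve_1$ have equal measurements.\qed

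\section{Discussion}

For masks of finite variance, the logarithmic rate holds for each signal as soon as the distribution can distinguish all signals at all. The algebraic conditions of the standard model are not needed for the rate, while a moment condition of order two cannot be weakened to one of lower order.

Three questions remain. We do not know whether PhaseLift attains the logarithmic rate for particular distributions of infinite variance, such as the Cauchy distribution. We also do not know whether the exponent $2-o(1)$ in Theorem~\ref{thm:heavy} can be increased. Finally, our results concern exact data, and it would be useful to extend the noise bounds of~\cite{CJWX} to the masks of Theorem~\ref{thm:main}.

\appendix

\section{Mask Lower Bound Below Two Moments}

We prove Theorem~\ref{thm:heavy}. In the construction, a few very large entries dominate each pattern. A more frequent class of moderately large entries can imitate their contribution at almost no cost in trace.

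\textbf{Step 1. The Distribution.}
The phase of $d$ is uniform and independent of $|d|$. The amplitude is built in stages $i\ge20$. At stage $i$, let $\varepsilon=1/i$, choose a large integer $s$, and set
\[
n=n_i=s^9,\quad t=\log s,\quad k_0=(\log t)^2,\quad v=s^\varepsilon,\quad r=v^{1+2\varepsilon},\quad p=v^{-2+2\varepsilon}.
\]
The stage contributes two kinds of entries:
\begin{itemize}
\item with probability $k_0/s$, a \emph{peak}, for which $|d|=\sqrt s\,v^{1+\varepsilon U}$ with $U$ uniform on $[0,1]$;
\item with probability $p$, a \emph{bright} entry, for which $|d|=r$.
\end{itemize}
The probability left over after all stages is assigned to $|d|=1$.

The contribution of the stage to $\E|d|^{2-8\varepsilon}$ is at most $k_0s^{-16\varepsilon^2}+v^{-2\varepsilon}$. We take $s$ so large that this is at most $2^{-i}$, that the stage has probability at most $2^{-i}n_{i-1}^{-2}$ (with $n_{19}=1$), and that all earlier amplitudes are at most $t$. Then every moment of order less than two is finite.

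Fix a stage, and let $L=\lfloor(9t)^{2-\varepsilon}\rfloor$. Later stages occur among the $nL$ mask entries with probability at most $L/n$, so we may replace their amplitudes by one. Each entry is now a peak, bright, or \emph{ordinary}, meaning that $1\le|d|\le t$. The assertions below hold with probability $1-o(1)$ as $s\to\infty$ with $\varepsilon$ fixed, uniformly in the distribution of the ordinary amplitudes. We take $s$ large enough that their total failure probability is at most $1/i$.

Let $\Sigma\subset\ZZ_n$ be the subgroup of order $s$, and let $\x_0=\ind_\Sigma/\sqrt s$. Identify each of the $s^8$ cosets of $\Sigma$ with $\ZZ_s$. From now on, Fourier notation refers to $\ZZ_s$.

\textbf{Step 2. The Dual Alternative.}
Suppose that no feasible point is positive definite. Separating the affine constraint set from the open positive definite cone gives a nonzero matrix
\[
\Y=c\I+\sum_\ell\D_\ell^*\Cm_\ell\D_\ell\succeq0,\qquad \x_0^*\Y\x_0=0,
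\]
with $c$ real and each $\Cm_\ell$ Hermitian and circulant. The restriction of $\Cm_\ell$ to any coset is the same $s\times s$ circulant matrix; let $\lambda_\ell$ be its symbol. If all $\lambda_\ell$ vanished, then $c=0$ and $\Y$ would have zero diagonal, forcing $\Y=0$. We may thus normalize
\begin{equation}\label{eq:norm}
\max_{\ell,j}|\lambda_\ell[j]|=1.
\end{equation}
We derive a contradiction, using events that depend only on the masks.

Some coordinate is ordinary in all masks, and its diagonal entry in $\Y$ gives $c\ge-Lt^2$. Put
\[
c_+=\max\{c,0\},\qquad \delta=2(c_++Lt^2)/r^2,\qquad \mu_\ell=\lambda_\ell+\delta.
\]

\textbf{Step 3. Constraints from the Bright Entries.}
We claim that, for all $\ell$, all $j\in\ZZ_s$, and all real functions $g$,
\begin{equation}\label{eq:two}
|\mu_\ell[j]|\le\mu_\ell[0],\qquad \av(\mu_\ell g)\ge-3p^{-1/2}\mu_\ell[0]\,\|g\|_\infty.
\end{equation}
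Call a coordinate \emph{$\ell$-private} if it is bright in mask $\ell$ and ordinary in the others. This has probability $p'\in[p/2,p]$. For every $\ell$ and $j\ne0$, some coset has both positions $0$ and $j$ $\ell$-private. Consider the corresponding $2\times2$ submatrix of $(\D_\ell^{-1})^*\Y\D_\ell^{-1}\succeq0$. Its diagonal entries are at most $\lambda_\ell[0]+(c_++Lt^2)/r^2$. Its off-diagonal entry has modulus at least $|\lambda_\ell[j]|-Lt^2/r^2$. This proves the first inequality, including $\mu_\ell[0]\ge0$.

For the second, let $\iota_j$ indicate that position $j$ of a coset is $\ell$-private. Put $\xi_0=\iota_0/(p')^{1/2}$ and $\xi_j=\iota_0\iota_j/(p')^{3/2}$ for $j\ne0$. Then $\E\xi_j\xi_{j'}=1$ for $j\ne j'$, and $\E\xi_j^2=\Omega_{jj}$, where $\Om=\operatorname{diag}(1,1/p',\ldots,1/p')$.

Given $\z\in\C^s$, test $\Y$ on the vector $(\xi_jz_j/d_{\ell,j})_j$ supported on a coset, and average over the cosets. The coefficient of $\overline{z_j}z_{j'}\lambda_{\ell'}[j-j']$ is the empirical mean of
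\[
\xi_j\xi_{j'}\,\overline{(d_{\ell',j}/d_{\ell,j})}\,(d_{\ell',j'}/d_{\ell,j'}).
\]
These variables are independent across cosets and bounded by $(p')^{-3}\le s$. By Hoeffding's inequality, all the empirical means are within $s^{-2}$ of their expectations. For $\ell'\ne\ell$, the expectation is zero if $j\ne j'$, and at most $\Omega_{jj}t^2/r^2$ if $j=j'$. By~\eqref{eq:norm}, the sampling errors form a matrix of norm at most $L/s\le Lt^2/r^2$. The term $c\I$ contributes at most $2c_+\Om/r^2$. Consequently
\[
0\preceq\Cm_{\lambda_\ell}+\lambda_\ell[0](\Om-\I)+\delta\Om=\Cm_{\mu_\ell}+\mu_\ell[0](\Om-\I).
\]
In terms of $\psi=\widehat{\z}$, this implies
\[
\av(\mu_\ell|\psi|^2)\ge-\frac2p\,\mu_\ell[0]\,\|\psi-\psi[0]\|_{L^2}^2.
\]
For $g\ne0$, take $\beta=\|g\|_\infty/\sqrt p$ and $\psi=\sqrt{\beta+g}$. Then $\|\psi-\psi[0]\|_{L^2}\le\|\psi-\sqrt\beta\|_{L^2}\le\|g\|_\infty/\sqrt\beta$, and the second inequality in~\eqref{eq:two} follows.

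\textbf{Step 4. The Peaks on the Support.}
For one mask, let $a_1\ge\cdots\ge a_k$ be the moduli of $\D_\ell\x_0$ at the peaks in $\Sigma$. Except with probability $2e^{-k_0}$, we have $1\le k\le3k_0$. Before ordering, the logarithms of these moduli are independent and uniform on an interval of length $\varepsilon^2t$. The expected number of pairs of logarithms within distance $1/t$ is at most $t^{-2+o(1)}$, and so is the expected number of triples within distance $3\log t$.

A union bound over the $L$ masks excludes all these events. Then, with missing terms read as zero, $a_1-a_2\ge a_1/(2t)$ and $\sigma:=\sum_{j\ge3}a_j\le3k_0a_1/t^3$. Hence, in every mask,
\begin{equation}\label{eq:dom}
2\sum_ja_j^2-\Big(\sum_ja_j\Big)^2\ge(a_1-a_2)^2-4a_1\sigma-\sigma^2\ge\frac{a_1^2}{5t^2},\qquad v\le a_1\le v^{1+\varepsilon}.
\end{equation}

\textbf{Step 5. A Competing Signal.}
Let $B\subset\Sigma$ consist of the coordinates that are bright in some mask. Then $|B|\le2Lps$. Moreover $B$ contains no peak of any mask, since the expected number of such coincidences is at most $L^2k_0p=o(1)$. Let $\x'$ equal $2\x_0$ on $B$ and $\x_0/2$ elsewhere, so that $\|\x'\|_2^2\le1/2$. Separating the peak, bright, and ordinary entries of mask $\ell$, write
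\[
\widehat{\D_\ell\x_0}=u_1+u_2+u_3,\qquad \widehat{\D_\ell\x'}=\tfrac12u_1+2u_2+u_3'.
\]
We have $|u_1|\le3k_0a_1$. Given all amplitudes, Hoeffding's inequality for the phases shows that $|u_2|\le tr\sqrt{2Lp}=t\sqrt{2L}\,v^{3\varepsilon}$ and $|u_3|,|u_3'|\le t^2$, at all frequencies of all masks. The products of $u_1$ and $u_2$ cancel in the difference of the two patterns. Therefore
\[
\Delta_\ell:=|\widehat{\D_\ell\x_0}|^2-|\widehat{\D_\ell\x'}|^2=\tfrac34|u_1|^2+g_\ell,\qquad \|g_\ell\|_\infty\le t^3a_1,\qquad \av\Delta_\ell\le tv^{2+2\varepsilon}.
\]
Apply the first inequality of~\eqref{eq:two}, with~\eqref{eq:dom}, to $|u_1|^2$, and the second to $g_\ell$. This gives
\[
\av(\mu_\ell\Delta_\ell)\ge\mu_\ell[0]\Big(\frac{3a_1^2}{20t^2}-3t^3a_1v^{1-\varepsilon}\Big)\ge\frac{v^2}{10t^2}\,\mu_\ell[0].
\]
Also $\delta\sum_\ell\av\Delta_\ell\le2Ltv^{-2\varepsilon}(c_++Lt^2)\le(c_++Lt^2)/4$. We conclude that
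\begin{align*}
0\ge\x_0^*\Y\x_0-(\x')^*\Y\x'
&=c(1-\|\x'\|_2^2)+\sum_\ell\av(\mu_\ell\Delta_\ell)-\delta\sum_\ell\av\Delta_\ell\\
&\ge\frac{c_+}4+\frac{v^2}{10t^2}\sum_\ell\mu_\ell[0]-\frac54Lt^2.
\end{align*}
Thus $c_+\le5Lt^2$, so $\delta=o(1)$, and also $\mu_\ell[0]=o(1)$ for all $\ell$. By~\eqref{eq:two}, $|\lambda_\ell[j]|\le\mu_\ell[0]+\delta=o(1)$ for all $\ell$ and $j$. This contradicts~\eqref{eq:norm}.\qed

\section{Mask Lower Bound for Every Distribution}

Logarithmic lower bounds for erasure masks appear in~\cite{GKK,HL}. For PhaseLift, a standard orthant argument for random convex hulls gives one for all distributions.

\begin{proposition}\label{prop:log}
Let $n$ exceed an absolute constant, and let $L\le\frac13\log_2n$. For any distribution of $d$, the program~\eqref{eq:PL} with $\x_0=\ve_0$ has more than one feasible point with probability at least $\frac12n^{-1/3}$.
\end{proposition}

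\begin{proof}
Consider the independent points $\y_j=(|d_{\ell,j}|^2)_{\ell\le L}\in\mathbb{R}^L$. With probability at least $2^{-L}$, every coordinate of $\y_0$ lies between the lower and upper quartiles of $|d|^2$. Each closed orthant with vertex $\y_0$ then has probability at least $4^{-L}$. All these orthants contain a point $\y_j$ with $j\ne0$, except with probability $2^L\exp(-(n-1)4^{-L})\le1/2$. In that case no hyperplane strictly separates $\y_0$ from the other points. Hence $\y_0$ is a convex combination $\sum_{j\ne0}\theta_j\y_j$, and $\sum_{j\ne0}\theta_j\ve_j\ve_j^*$ is feasible.
\end{proof}

\end{document}
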